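\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\outdeg}{\deg_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Limits to accelerating monotone dual ascent]{Limits to accelerating
monotone dual ascent on directed graphs with unreliable communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's dual ascent algorithm for directed graphs with unreliable
communications converges linearly for convex $L$-smooth functions. We ask how
much faster it can become if its local step is replaced by any step that keeps
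its dual objective monotone. Fix a strongly connected graph, a lower bound on
the weights and a bound on the delays. The worst-case number of communications
needed to halve the duality gap has order $L$ if the graph is not a directed
cycle, $L^{2/3}$ on a directed cycle with at least four nodes, and $L^{1/2}$
on two nodes. On the directed triangle its order lies between $L^{3/5}$ and
$L^{2/3}$. Pang's own algorithm attains the order $L$. The faster runs on
cycles are planned with knowledge of the solution, which the lower bounds also
permit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes and no
loops. The nodes wish to solve
\begin{equation}\label{eq:primal}
\min_{x\in\R^m}\ P(x):=\sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big]
\end{equation}
by sending messages along the edges. Each $f_i$ is convex and has an
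$L$-Lipschitz gradient, so $L$ plays the role of the condition number.

\subsection{Dual ascent and acceleration for \eqref{eq:primal}}

Bof, Carli and Schenato \cite{BCS17} gave an asynchronous averaging algorithm
for directed graphs that tolerates lost packets. Continuing his work on
Dykstra's algorithm \cite{Pan18a,Pan18b}, Pang \cite{Pan18c} observed that its
two operations, sending ($A$) and receiving ($B$), never worsen a dual
objective of \eqref{eq:primal}. He added a local operation $C$ with the same
property. In \cite{Pan18d} he proved linear convergence when the weights are
bounded below and the delays are bounded. There $C$ is either a proximal step
or an update of an affine minorant of $f_i$. The method has no step size, and
its stability under asynchrony comes from the fact that every single operation
is monotone.

Faster methods exist if this property is given up. On a fixed network, the
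black-box lower bound has order $\sqrt L$ \cite{SBB17}, and Song, Shi, Pu and
Yan \cite{SSPY21} attain this order on directed graphs with synchronous
reliable communications. Obstructions to acceleration are known for methods of
a prescribed algebraic form. These include stochastic dual coordinate ascent
and one-step stationary linear iterations \cite{ASS16}, and some families of
distributed recursions \cite{SVL19,CB24}. None of these results says whether a
better local step, perhaps over-relaxed, nonlinear or dependent on the past,
could accelerate Pang's method and keep it monotone.

\subsection{Contributions of this paper}

We keep operations $A$ and $B$, the bounds on weights and delays, and the dual
objective of \cite{Pan18d}. A node may replace its affine minorant by
\emph{any} other one that does not worsen this objective. Local steps are free
of charge. They and the order of communications may be chosen with full
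knowledge of the problem. Theorem~\ref{thm:main} gives the worst-case number of
communications that the best such run needs to halve the duality gap:
\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
Graph & Lower bound & Upper bound\\
\hline
Not a directed cycle & $\Omega(L)$ & $O(L)$\\
Directed cycle, $n\ge4$ & $\Omega(L^{2/3})$ & $O(L^{2/3})$\\
Directed cycle, $n=3$ & $\Omega(L^{3/5})$ & $O(L^{2/3})$\\
Directed cycle, $n=2$ & $\Omega(L^{1/2})$ & $O(L^{1/2})$\\
\hline
\end{tabular}
\medskip
\end{center}
The constants depend on the graph and on the bounds for weights and delays, but
not on $m$. The lower bounds use quadratics in at most three variables.

Thus the exponent is determined on every graph except the directed triangle,
and the order $\sqrt L$ is possible only on two nodes. Outside directed cycles,
both forms of Pang's algorithm are optimal in $L$ within this class. The
constants in the proof of \cite[Theorem 3.4]{Pan18d} give $O(L)$ for the
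proximal form and $O(L^2)$ for the minorant form, and we improve the latter to
$O(L)$. Our runs on cycles use the solution of \eqref{eq:primal}. Their purpose
is to show how far the lower bounds can go.

\section{Preliminaries: The class of algorithms}

Let $x^*$ solve \eqref{eq:primal} and put $z_i^*=\nabla f_i(x^*)$. A
\emph{state} gives each $\alpha\in V\cup E$ a weight $s_\alpha\ge0$ and a value
$x_\alpha\in\R^m$. The data on an edge have been sent and not yet received. A
state also gives each node a pair $(z_i,b_i)\in\R^m\times\R$ with
$b_i\ge f_i^*(z_i)$. Equivalently, $\ip{z_i}{\cdot}-b_i$ is a minorant of
$f_i$, that is,
\[
h_i(x):=f_i(x)-\ip{z_i}{x}+b_i\ge0\quad\text{for all }x.
\]
We require $s_i>0$ for $i\in V$, and
\begin{equation}\label{eq:inv}
\sum_\alpha s_\alpha=n,\qquad
\sum_\alpha s_\alpha x_\alpha+\sum_i z_i=\sum_i\bar x_i.
\end{equation}
A state is \emph{clean} if $s_i=1$ for every node, so that all edges are empty.
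The dual objective of \cite[(2.10)]{Pan18d}, which is to be minimized, is
\[
\tilde F:=\sum_i b_i+\sum_\alpha\frac{s_\alpha}{2}\|x_\alpha\|^2.
\]

To \emph{merge} $(s,x)$ with $(s',x')$ is to replace them by
$\big(s+s',\frac{sx+s'x'}{s+s'}\big)$. This lowers $\tilde F$ by
\begin{equation}\label{eq:merge}
\frac{ss'}{2(s+s')}\|x-x'\|^2.
\end{equation}
The \emph{mismatch} of the merge is $\|x-x'\|$ if both weights are positive,
and zero otherwise.

\begin{alg}[Monotone dual ascent]\label{alg:main}
Start from a clean state. Each iteration $k=1,2,\dots$ consists of finitely
many operations $M$, followed by one operation $A$ or $B$.
\begin{itemize}
\item[$A$] (Node $i$ sends.) Split $s_i$ into $\outdeg(i)+1$ equal shares, each
with value $x_i$. Node $i$ keeps one share, and one is merged into each edge
leaving $i$.
\item[$B$] (Node $j$ receives from $i$.) Merge the content of the edge $(i,j)$
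into node $j$, leaving the edge empty.
\item[$M$] (Node $i$ changes its minorant.) Choose $(z,b)$ with
$b\ge f_i^*(z)$. Replace $(x_i,z_i,b_i)$ by
$\big(x_i-(z-z_i)/s_i,\,z,\,b\big)$. The only other condition is that
$\tilde F$ must not increase.
\end{itemize}
\end{alg}

A sequence of such iterations is a \emph{run}. All three operations preserve
\eqref{eq:inv}.

\begin{rem}[Algorithm \ref{alg:main} and \cite{Pan18d}]\label{rem:C}
Operations $A$ and $B$ are those of \cite{BCS17,Pan18d}, where the content of
an edge is stored as a difference of running sums. A lost packet postpones $B$.
Written in dual form, operation $C$ is the operation $M$ that minimizes
$\tilde F$ over a convex set of pairs $(z,b)$. In the proximal form this set is
the epigraph of $f_i^*$. In the minorant form it is the segment joining
$(z_i,b_i)$ to the pair that describes the tangent of $f_i$ at $x_i$.
\end{rem}

The next formulas are standard; compare \cite{GM89} and \cite[(3.4)]{Pan18d}.

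\begin{prop}[Duality gap]
Let $F^*$ be the least value of $\tilde F$ over all states, and let
$\Gamma:=\tilde F-F^*$. For every $x\in\R^m$,
\begin{equation}\label{eq:gap}
\Gamma\le\sum_i h_i(x)+\sum_\alpha\frac{s_\alpha}{2}\|x-x_\alpha\|^2,
\quad\text{with equality at }x=x^*,
\end{equation}
and
\begin{equation}\label{eq:smooth}
\|\nabla f_i(x)-z_i\|^2\le2L\,h_i(x).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:inv}, the right side of \eqref{eq:gap} equals
$\tilde F+P(x)-\frac12\sum_i\|\bar x_i\|^2$. It is least at $x=x^*$. There it
is nonnegative, and it vanishes for a state with $x_\alpha=x^*$, $z_i=z_i^*$
and $b_i=f_i^*(z_i^*)$. This proves \eqref{eq:gap}. For \eqref{eq:smooth}, use
$0\le h_i(x-\nabla h_i(x)/L)\le h_i(x)-\|\nabla h_i(x)\|^2/(2L)$.
\end{proof}

\section{Main result}

We write $\Gamma^k$ and $z_i^k$ for the values after iteration $k$. The
following conditions correspond to those of
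\cite[Assumption 3.1 and Theorem 3.4]{Pan18d}, except that a reception need not
come immediately after the sending.

\begin{assumption}\label{as:main}
The problem and the run satisfy the following.
\begin{enumerate}
\item Each $f_i:\R^m\to\R$ is convex with $L$-Lipschitz gradient, and $L\ge1$.
\item We have $s_i\ge s_{\min}>0$ for all $i\in V$ at all times.
\item For every edge $(i,j)$, any $K$ consecutive iterations contain an
operation $A$ at $i$ and a later operation $B$ on $(i,j)$.
\end{enumerate}
\end{assumption}

Conditions (2) and (3) can be met on every graph. Repeatedly performing all
operations $A$ and then all operations $B$ gives $s_{\min}=n^{-n}$ and
$K=2(n+|E|)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$
depend only on $G$, $s_{\min}$ and $K$.

\subsection{Outline of proof}

In our examples $\Gamma^0$ has order one, and some $z_i$ must travel a distance
of order $\sqrt L$. It can only do so if the values entering node $i$ differ
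from those leaving it. Each mismatch uses up part of the gap, so the mismatches
in $T$ iterations add up to $O(\sqrt T)$. Bounding motion by dissipation in
this way is familiar from thermodynamic speed limits \cite{SFS18}.

If some node has two in-neighbors, we can force all transmitted values to agree
up to mismatches, and this gives $T=\Omega(L)$. On a directed cycle, a node can
move its value, send it, and move it back before it next receives. Different
edges then carry different values with no mismatch. What limits this device is
that each node must be monotone on its own, so the flow of $\|x\|^2$ through
each node must nearly balance. For the lower bounds on cycles we choose
functions for which fast motion upsets this balance. For the upper bound we
restore the balance by moving pairs of dual variables around small loops.

We begin with an estimate used in both directions. Let $\delta_k$ be the
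largest mismatch in iteration $k$. A share that is sent weighs as much as the
share that is kept, so every positive weight is at least $s_{\min}$. By
\eqref{eq:merge},
\begin{equation}\label{eq:diss}
\Gamma^{k-1}-\Gamma^k\ge\tfrac14s_{\min}\delta_k^2.
\end{equation}

\begin{lem}\label{lem:track}
Let $I$ be an interval of iterations and let $J=\sum_{k\in I}\delta_k$.
\begin{enumerate}
\item Suppose a value is on the edge $(i,j)$ at the start of $I$, or is sent
along it during $I$, and that the next operation $B$ on this edge is in $I$.
Then this value is within $J$ of the value of $j$ just before that operation.
\item Let $\Pi$ be an orthogonal projection. If no operation $M$ in $I$ changes
$\Pi x_j$, then any two values of $\Pi x_j$ during $I$ are within $J$.
\end{enumerate}
\end{lem}

\begin{proof}
The two values merged in iteration $k$ and their weighted mean are within
$\delta_k$ of each other. A node or an edge takes part in at most one merge per
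iteration. Both claims follow from the triangle inequality.
\end{proof}

\subsection{The lower bounds}

Choose vectors $a_i\in\R^m$, not all zero, with $\sum_ia_i=0$ and with either
$a_i=0$ or $\frac14\le\|a_i\|\le1$. Let
\begin{equation}\label{eq:inst}
f_i(x)=\tfrac12\big(1+\sqrt L\,\ip{a_i}{x}\big)^2,\qquad\bar x_i=0.
\end{equation}
Start from $x_i=z_i=0$ and $b_i=f_i^*(0)$. Throughout this subsection, fix any
run satisfying Assumption \ref{as:main}.

Here $x^*=0$ and $z_i^*=\sqrt L\,a_i$. Initially $h_i(0)=\frac12$ if
$a_i\ne0$, and $h_i(0)=0$ otherwise. So $\Gamma^0\le n/2$, and by
\eqref{eq:gap} all values with positive weight are $O(1)$ at all times. Once
the gap has been halved, some $i$ with $a_i\ne0$ has $h_i(0)\le\frac14$. Then
\eqref{eq:smooth}, with the constant $L\|a_i\|^2$, gives
$\|z_i\|\ge(1-2^{-1/2})\sqrt L\|a_i\|$. Thus
\begin{equation}\label{eq:far}
\Gamma^T\le\tfrac12\Gamma^0\quad\Longrightarrow\quad
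\max_i\|z_i^T\|\ge\sqrt L/16.
\end{equation}

Let $w_i^k$ be the first value that node $i$ sends in iteration $k$ or later.
Let $\mu_i^k\le n$ be the weight of one share if $i$ sends in iteration $k$,
and let $\mu_i^k=0$ otherwise. Put $J_k=\delta_k+\dots+\delta_{k+2K}$. By
\eqref{eq:diss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J}
\sum_{k\ge1}J_k^2=O(1),\qquad\sum_{k=1}^TJ_k=O(\sqrt T).
\end{equation}
Let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$, which is the
identity if $a_i=0$. For a function $\chi$ on $\R^m$, define the net flow
towards $j$ by
\[
N_j^T(\chi):=\sum_{k=1}^T\Big[\sum_{i:(i,j)\in E}\mu_i^k\chi(w_i^k)
-\outdeg(j)\,\mu_j^k\chi(w_j^k)\Big].
\]

\begin{lem}[Balance laws]\label{lem:balance}
For every edge $(i,j)$ and every $k$,
\begin{equation}\label{eq:proj}
\Pi_j(w_i^k-w_j^k),\quad\Pi_j(w_i^{k+1}-w_i^k),\quad\Pi_i(w_i^{k+1}-w_i^k)
\quad\text{are }O(J_k).
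\end{equation}
For every node $j$ and every $T$,
\begin{equation}\label{eq:flow}
N_j^T(1)=O(1),\qquad N_j^T(\mathrm{id})=z_j^T+O(1),\qquad
N_j^T(\|\cdot\|^2)=O(1).
\end{equation}
\end{lem}

\begin{proof}
The domain of $f_j^*$ is $\R a_j$, so no operation $M$ changes $\Pi_jx_j$. The
values $w_i^k$, $w_i^{k+1}$ and $w_j^k$ are sent and delivered within
iterations $k,\dots,k+2K$. Lemma \ref{lem:track} now gives \eqref{eq:proj}.

Let $U_j$ consist of $j$ and the edges entering $j$. These sets partition
$V\cup E$, and only the shares sent by $A$ pass between them. Hence $N_j^T(1)$
is the change in $\sum_{\alpha\in U_j}s_\alpha$, and $N_j^T(\mathrm{id})$ is
the change in $z_j+\sum_{\alpha\in U_j}s_\alpha x_\alpha$. This gives the first
two formulas.

The quantities $h_j(0)+\sum_{\alpha\in U_j}\frac{s_\alpha}2\|x_\alpha\|^2$ are
nonnegative and add up to $\Gamma$. The $j$th of them changes by
$\frac12N_j^T(\|\cdot\|^2)$, minus the decrease in $\tilde F$ caused by merges
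in $U_j$ and by operations $M$ at $j$. That decrease lies in $[0,\Gamma^0]$,
which gives the third formula.
\end{proof}

We will use summation by parts in the following form. If the partial sums of
the scalars $\nu^k$ are $O(1)$ and $y^k=O(1)$, then
\begin{equation}\label{eq:abel}
\sum_{k=1}^T\nu^ky^k=O\Big(1+\sum_{k=1}^{T}\|y^{k+1}-y^k\|\Big).
\end{equation}

\begin{lem}\label{lem:noncycle}
If $G$ is not a directed cycle, there is a problem \eqref{eq:inst} with $m=1$
on which $\Gamma^T\le\Gamma^0/2$ forces $T=\Omega(L)$.
\end{lem}

\begin{proof}
A strongly connected graph in which all in-degrees are one is a directed cycle.
So some node $o$ has two in-neighbors $p\ne q$. Take $a_p=1$, $a_q=-1$, and
$a_i=0$ elsewhere.

By \eqref{eq:proj}, we have $w_i^k-w_j^k=O(J_k)$ on every edge $(i,j)$ with
$j\notin\{p,q\}$. These edges include $(p,o)$ and $(q,o)$. Every other node is
reached from $p$ or $q$ along such edges: take a path to it from $p$, and keep
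the part after the last visit to $\{p,q\}$. Hence $w_i^k=w_o^k+O(J_k)$ for all
$i$. Since $a_o=0$, we also have $w_o^{k+1}-w_o^k=O(J_k)$.

Fix $j$ and let $\nu^k$ be the $k$th term of $N_j^T(1)$. By \eqref{eq:flow},
\eqref{eq:J} and \eqref{eq:abel},
\[
z_j^T=\sum_{k=1}^T\nu^kw_o^k+O(\sqrt T)=O(\sqrt T).
\]
Comparing this with \eqref{eq:far} proves the lemma.
\end{proof}

\begin{lem}\label{lem:cycle}
If $G$ is a directed cycle, there is a problem \eqref{eq:inst} with $m\le3$ on
which $\Gamma^T\le\Gamma^0/2$ forces $T=\Omega(L^{1/2})$ if $n=2$,
$T=\Omega(L^{3/5})$ if $n=3$, and $T=\Omega(L^{2/3})$ if $n\ge4$.
\end{lem}

\begin{proof}
Number the nodes modulo $n$, with edges $(j-1,j)$. For $n=2$, take $a_1=1$ and
$a_2=-1$. Then \eqref{eq:flow} gives $z_j^T=O(T)$, and \eqref{eq:far} applies.

For $n=3$, take $\epsilon=\frac14L^{-1/10}$, $\psi=\epsilon$ and
\[
a_1=(\tfrac14,\epsilon),\quad a_2=(-\tfrac12,0),\quad a_3=(\tfrac14,-\epsilon).
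\]
For $n\ge4$, take $\epsilon=\frac14L^{-1/6}$, $\psi=1$ and
\[
a_1=(\tfrac12,0,\epsilon),\quad a_2=(\tfrac12,\tfrac12,-\epsilon),\quad
a_3=(-\tfrac12,0,\epsilon),\quad a_4=(-\tfrac12,-\tfrac12,-\epsilon),
\]
with $a_j=0$ at any further nodes.

In both cases, either one of $a_j,a_{j+1}$ is zero or the lines they span make
an angle $\Omega(\psi)$. So \eqref{eq:proj} gives
$w_j^{k+1}-w_j^k=O(J_k/\psi)$. Put $\mu^k=\mu_1^k$. By the first formula in
\eqref{eq:flow}, the partial sums of $\mu_j^k-\mu^k$ are $O(1)$. We may
therefore use \eqref{eq:abel} to replace every $\mu_j^k$ by $\mu^k$ in the
other two formulas. From now on we omit the index $k$, and an unmarked sum runs
over $1\le k\le T$. We obtain
\begin{gather}
z_j^T=\sum\mu\,(w_{j-1}-w_j)+O(\sqrt T/\psi),\label{eq:first}\\
\sum\mu\,\big(\|w_{j-1}\|^2-\|w_j\|^2\big)=O(\sqrt T/\psi).\label{eq:second}
\end{gather}

By \eqref{eq:proj}, there are scalars $\tau_j=O(1)$, depending on $k$, such that
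\begin{equation}\label{eq:tau}
w_{j-1}-w_j=\tau_ja_j+O(J),\qquad\text{and hence}\qquad
\sum_{j\in V}\tau_ja_j=O(J).
\end{equation}
Put $\tau=\tau_1$ and $Q=\sum\mu\tau^2$, so that
$\sum\mu|\tau|=O(\sqrt{TQ})$. We read the last equation in \eqref{eq:tau} one
coordinate at a time. For $n=3$ it gives
\[
\tau_3=\tau+O(J/\epsilon),\qquad\tau_2=\tfrac12(\tau+\tau_3)+O(J).
\]
For $n\ge4$ it gives
\[
\tau_4=\tau_2+O(J),\qquad\tau_3=\tau+O(J),\qquad\tau_2=\tau+O(J/\epsilon).
\]
In either case \eqref{eq:first} yields $z_j^T=O(\sqrt{TQ}+\sqrt T/\epsilon)$.
By \eqref{eq:far},
\begin{equation}\label{eq:LQ}
L=O\big(TQ+T\epsilon^{-2}\big).
\end{equation}
It remains to bound $Q$ by means of \eqref{eq:second}.

\textbf{Case 1: $n=3$.} We have $w_1=w_0-\tau a_1+O(J)$ and
$w_2=w_0+\tau a_3+O(J/\epsilon)$. All these vectors are bounded, and
$\|a_3-a_1\|=2\epsilon$. Therefore
\[
\|w_1\|^2+\|w_2\|^2-2\|w_0\|^2
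=\big(\|a_1\|^2+\|a_3\|^2\big)\tau^2+O\big(\epsilon|\tau|+J/\epsilon\big).
\]
Multiply by $\mu$ and sum. By \eqref{eq:second},
$Q=O(\sqrt T/\epsilon+\epsilon\sqrt{TQ})$, and so
$Q=O(\sqrt T/\epsilon+\epsilon^2T)$. Now \eqref{eq:LQ} reads
\[
L=O\big(L^{1/10}T^{3/2}+L^{-1/5}T^2+L^{1/5}T\big),
\]
which implies $T=\Omega(L^{3/5})$.

\textbf{Case 2: $n\ge4$.} The points $w_0,\dots,w_3$ nearly form a
parallelogram, since
\[
w_0-w_1+w_2-w_3=\tau(a_1+a_3)+O(J)=O(\epsilon|\tau|+J).
\]
The identity
$\|w_0\|^2-\|w_1\|^2+\|w_2\|^2-\|w_0-w_1+w_2\|^2=2\ip{w_0-w_1}{w_1-w_2}$
therefore gives
\[
\|w_0\|^2-\|w_1\|^2+\|w_2\|^2-\|w_3\|^2
=2\ip{a_1}{a_2}\,\tau\tau_2+O(\epsilon|\tau|+J).
\]
Here $\ip{a_1}{a_2}=\frac14-\epsilon^2\ge\frac3{16}$. By \eqref{eq:second},
$\sum\mu\tau\tau_2=O(\sqrt T+\epsilon\sqrt{TQ})$. By \eqref{eq:J},
$\sum\mu(\tau-\tau_2)^2=O(\epsilon^{-2})$. Since
$\tau^2\le2\tau\tau_2+(\tau-\tau_2)^2$, we conclude that
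$Q=O(\sqrt T+\epsilon^2T+\epsilon^{-2})$. Now \eqref{eq:LQ} reads
\[
L=O\big(T^{3/2}+L^{-1/3}T^2+L^{1/3}T\big),
\]
which implies $T=\Omega(L^{2/3})$.
\end{proof}

\subsection{The upper bounds}

We return to general functions $f_i$, and first treat Pang's algorithm.

\begin{lem}\label{lem:pang}
Let Assumption \ref{as:main} hold. Suppose that each node performs one
operation $C$, in either form, at the start of iteration $k+1$, and that there
are no other operations $M$ in iterations $k+1,\dots,k+K$. Then
$D:=\Gamma^k-\Gamma^{k+K}=\Omega(\Gamma^k/L)$.
\end{lem}

\begin{proof}
Let $h_i$, $z_i$ and $x_\alpha$ refer to the state after iteration $k$. Moving
a fraction $\theta$ along the segment in Remark \ref{rem:C} lowers $\tilde F$ by
\[
\theta h_i(x_i)-\frac{\theta^2}{2s_i}\|\nabla f_i(x_i)-z_i\|^2
\overset{\eqref{eq:smooth}}{\ge}
\Big(\theta-\frac{\theta^2L}{s_{\min}}\Big)h_i(x_i).
\]
Operation $C$ does at least as well. Taking $\theta=s_{\min}/(2L)$ gives
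$h_i(x_i)=O(LD)$.

Operation $C$ minimizes a convex quadratic over a convex set that contains the
old pair. So it lowers $\tilde F$ by at least $\frac{s_i}2\|x_i^+-x_i\|^2$,
where $x_i^+$ is the new value. By \eqref{eq:diss}, the mismatches in the $K$
iterations add up to $O(\sqrt D)$. Apply Lemma \ref{lem:track} to every edge,
starting just after the operations $C$ and with $\Pi$ the identity. Since $G$
is connected, all $x_\alpha$ of positive weight lie within $O(\sqrt D)$ of one
point $x$. Smoothness and \eqref{eq:smooth} give
$h_i(x)\le2h_i(x_i)+L\|x-x_i\|^2=O(LD)$. By \eqref{eq:gap}, $\Gamma^k=O(LD)$.
\end{proof}

Now let $G$ be a directed cycle with edges $(i,i+1)$. Fix a clean state with
dual variables $z_i^0$ and gap $\Gamma>0$. Write $z_i^*-z_i^0=\ell_iu_i$, with
$\ell_i\ge0$ and $\|u_i\|=1$. Put
\begin{equation}\label{eq:gamma}
\ell:=\sqrt{2L\Gamma},\qquad\gamma:=\frac{\Gamma}{2n\ell},\qquad
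\text{so that}\quad\ell/\gamma=4nL.
\end{equation}
By \eqref{eq:gap} and \eqref{eq:smooth}, $\ell_i\le\ell$. We only use dual
variables $z_i=z_i^0+c_iu_i$ with $0\le c_i\le\ell_i$. Let $\phi_i$ be an
affine function of $c_i$ that equals $f_i^*(z_i^0+c_iu_i)$ at both ends of this
interval. By convexity, any $b_i\ge\phi_i(c_i)$ gives a valid minorant.

By \eqref{eq:inv}, the mean of the values in a clean state is
$\hat x(c)=\frac1n\sum_i(\bar x_i-z_i^0-c_iu_i)$. Define
\[
\Phi(c):=\sum_i\phi_i(c_i)+\frac n2\|\hat x(c)\|^2-F^*,\qquad
g_i(c):=-\partial_i\Phi(c)=\ip{u_i}{\hat x(c)}-\phi_i'.
\]
The function $\Phi$ is a convex quadratic with $\Phi(0)\le\Gamma$ and
$\Phi(\ell_1,\dots,\ell_n)=0$.

We need a path on which every node that moves makes a gain. We use the forward
stagewise path of \cite{EHJT04}, and count its pieces as in Wolfe's nearest
point algorithm \cite{Wol76}.

\begin{lem}\label{lem:path}
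There is a polygonal path in $\prod_i[0,\ell_i/2]$, with at most $n2^n$
segments, from $0$ to a point where $\Phi\le3\Gamma/4$. Each coordinate is
nondecreasing along it, and $g_i\ge\gamma$ throughout every segment on which
$c_i$ increases.
\end{lem}

\begin{proof}
Call $i$ \emph{free} if $c_i<\ell_i/2$. By convexity,
$\Phi(\ell_1/2,\dots,\ell_n/2)\le\Gamma/2$. So as long as
$\Phi(c)\ge3\Gamma/4$, we have
\[
\Gamma/4\le\sum_ig_i(c)\,(\ell_i/2-c_i),
\]
and the largest $g_i(c)$ over the free indices is at least $\gamma$.

Let $I$ be the set of free indices attaining this maximum. Let
$p=\sum_{i\in I}\nu_iu_i$ be the point of least norm in the convex hull of
$\{u_i:i\in I\}$, where $\nu$ is a probability vector supported in $I$. Move
$c$ in the direction $\nu$. Then $g_j$ decreases at the rate $\ip{u_j}{p}/n$.
For $j\in I$ we have $\ip{u_j}{p}\ge\|p\|^2$, with equality if $\nu_j>0$. Thus
the moving indices remain maximal within $I$.

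End the segment when $\Phi$ reaches $3\Gamma/4$, when an index ceases to be
free, or when a free index $j\notin I$ becomes maximal. In the first case stop,
and otherwise repeat the construction. In the third case
$\ip{u_j}{p}<\|p\|^2$. If no index has ceased to be free, the next convex hull
contains $p$ and $u_j$, so its least norm is strictly smaller. Hence no set $I$
recurs while the set of free indices is unchanged. This gives at most $n2^n$
segments.
\end{proof}

A \emph{round} consists of an operation $A$ at every node, followed by an
operation $B$ on every edge, with operations $M$ in between. It takes a clean
state to a clean state in $2n$ iterations. A run made of rounds satisfies
Assumption \ref{as:main} with $s_{\min}=\frac12$ and $K=4n$. We say that a
state is \emph{at $c$} if it is clean, its gap is at most $\Gamma$, and
$z_i=z_i^0+c_iu_i$ and $b_i\ge\phi_i(c_i)$ for all $i$. The given state is at
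$0$.

\begin{lem}\label{lem:segment}
Let $[c,c']$ be a segment of the path in Lemma \ref{lem:path}. From any state
at $c$, a state at $c'$ can be reached in $O(L^{2/3})$ rounds. If $n=2$, then
$O(L^{1/2})$ rounds suffice.
\end{lem}

\begin{proof}
Put $\lambda_i=c_i'-c_i\ge0$ and $d_i=\lambda_iu_i$. We describe the position
of node $i$ as $c_i+\sigma_i\lambda_i$. It lies in $[0,\ell_i]$ whenever
$0\le\sigma_i\le2$. Call $b_i-\phi_i(c_i+\sigma_i\lambda_i)$ the \emph{reserve}
of node $i$. In every operation $M$ below, we choose $b_i$ so that $\tilde F$
is unchanged. The operation is then allowed provided that $\sigma_i$ stays in
$[0,2]$ and the reserve stays nonnegative.

\textbf{Step 1: One round.} Given speeds $v_i\in\R$, put $y_i=v_id_i$. Node $i$
adds $2v_i$ to $\sigma_i$ before it sends, which moves its value from $x_i$ to
$x_i-2y_i$. After sending, it has weight $\frac12$. It then subtracts $v_i$
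from $\sigma_i$, which restores the value $x_i$. These two operations change
its reserve by $2\pi_i$ and by $-\pi_i$ respectively, where
\[
\pi_i=\ip{y_i}{x_i-y_i}-v_i\lambda_i\phi_i'.
\]
After the receptions, node $i+1$ has the value $\frac12(x_{i+1}+x_i)-y_i$.

Let $\bar y$ be the mean of the $y_i$, and let $e_i=x_i-\hat x$ at the start of
the round. The round changes $\hat x$ to $\hat x-\bar y$, and it changes
$e_{i+1}$ to $(We)_{i+1}-y_i+\bar y$, where $(We)_{i+1}=\frac12(e_{i+1}+e_i)$.
On vectors whose components sum to zero, $W$ has norm $\cos(\pi/n)<1$. Define
\[
S_{ii}=0,\qquad S_{ij}=\frac{2q}n-1\quad\text{if }i-j\equiv q\pmod n,\quad
1\le q\le n-1.
\]
The matrix $S$ is skew-symmetric, has zero column sums and satisfies
\[
(Sy)_{i+1}-(Sy)_i=2\bar y-y_i-y_{i+1}.
\]
It follows that the vector with components $(Ry)_i:=(Sy)_i+y_i-\bar y$ sums to
zero and is a fixed point of the update of $e$. Put $\eta=e-Ry$. If $y^+$ is
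used in the next round, then $\eta$ changes to $W\eta-R(y^+-y)$. Summing
geometric series, over any initial sequence of rounds we get
\begin{equation}\label{eq:eta}
\sum\|\eta\|=O\big(\|e^{\rm initial}\|
+\text{total variation of $y$, starting from $0$}\big).
\end{equation}
Finally, $x_i-y_i=(\hat x-\bar y)+(Sy)_i+\eta_i$. Hence
\begin{equation}\label{eq:pi}
\pi_i=v_i\lambda_ig_i^++v_i\sum_jS_{ij}\ip{d_i}{d_j}v_j+v_i\ip{d_i}{\eta_i},
\end{equation}
where $g_i^+$ is the value of $g_i$ at the position after the round.

\textbf{Step 2: The speeds for $n\ge3$.} Let $N$ be a large integer, to be
fixed below, and let $\Lambda=\sum_{r=1}^Nr^2$. By \eqref{eq:gap},
$\|e\|\le\sqrt{2\Gamma}\le\ell$. We first use $O(\log\Lambda)$ rounds with
$v=0$ to make $\|e\|\le\ell/\Lambda$. Then we perform stages $r=1,\dots,N$,
each with two parts.
\begin{itemize}
\item \emph{Transport.} Perform $r$ rounds with $v_i=r/\Lambda$ for all $i$.
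\item \emph{Loops.} Take in turn each ordered pair $(i,j)$ with $S_{ij}<0$, and
put $t=\sqrt{n|S_{ij}|r^3}/\Lambda$. Raise $\sigma_i$ by $t$, raise $\sigma_j$
by $t$, lower $\sigma_i$ by $t$, and lower $\sigma_j$ by $t$, in this order.
Each move takes $2nr$ rounds at constant speed, with all other speeds zero.
\end{itemize}
The stages take $O(N^2)$ rounds and end with $\sigma_i=1$ for all $i$. The
speed in a loop is at most $r/(2\Lambda)$ in absolute value. So at all times,
including the middle of a round,
$0\le\sigma_i\le1+(\sqrt{nN^3}+N)/\Lambda$. This is at most $2$ for large $N$.

\textbf{Step 3: The loops cancel the second term of \eqref{eq:pi}.} Over the
transport of stage $r$, the second term adds up to
\begin{equation}\label{eq:imb}
\frac{r^3}{\Lambda^2}\sum_jS_{ij}\ip{d_i}{d_j}.
\end{equation}
During a loop it vanishes, because only one node moves and $S_{ii}=0$.

Let $g_i^r$ be the value of $g_i$ at the end of this transport. When $\sigma_i$
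and $\sigma_j$ are displaced from there by $\omega_i$ and $\omega_j$, we have
\begin{equation}\label{eq:loop}
\lambda_ig_i=\lambda_ig_i^r
-\tfrac1n\big(\|d_i\|^2\omega_i+\ip{d_i}{d_j}\omega_j\big),
\end{equation}
and likewise for $j$. Over the loop $(i,j)$, the first term of \eqref{eq:pi}
therefore adds up to
\[
\frac{t^2}n\ip{d_i}{d_j}-\frac{t^2\|d_i\|^2}{2n^2r}\quad\text{at node }i,\qquad
-\frac{t^2}n\ip{d_i}{d_j}-\frac{t^2\|d_j\|^2}{2n^2r}\quad\text{at node }j.
\]
We have $t^2/n=-S_{ij}r^3/\Lambda^2=S_{ji}r^3/\Lambda^2$. So at each node $i$,
the loops of stage $r$ cancel \eqref{eq:imb}, leaving a remainder
$O(\lambda_i\ell r^2/\Lambda^2)$.

\textbf{Step 4: The reserves stay nonnegative.} Consider the moment after an
operation $M$ of node $i$ in stage $r$. The change in its reserve so far is the
sum of $\pi_i$ over the rounds, with the current round counted once or twice.
Put $B_r=\lambda_i\ell r^3/\Lambda^2$. The following contributions are each
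$O(B_r)$.
\begin{itemize}
\item The third terms of \eqref{eq:pi}. In stage $q$ the vector $y$ changes
$O(1)$ times, each time by $O(\ell q/\Lambda)$. So \eqref{eq:eta} gives
$\sum\|\eta\|=O(\ell r^2/\Lambda)$, while $|v_i|\le r/\Lambda$.
\item The remainders from Step 3 for the completed stages.
\item The second terms of \eqref{eq:pi} in stage $r$, and the contribution of
the terms containing $\omega_i,\omega_j$ in \eqref{eq:loop} during stage $r$.
\end{itemize}

Two contributions are left. One is the sum $H$ of the first terms of
\eqref{eq:pi} over the transport rounds. These rounds end on the segment
$[c,c']$, so each term is at least $v_i\lambda_i\gamma$ by Lemma
\ref{lem:path}. Hence
\[
H\ge\frac{\gamma\lambda_i}{\Lambda}\Big(r+\sum_{q<r}q^2\Big)
\ge\frac{\gamma\lambda_ir^3}{6\Lambda}.
\]
The other, present only during a loop, is $\lambda_ig_i^r\omega_i$. Even in the
middle of a round, $\omega_i\ge-r/(2\Lambda)$. The last transport round
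contributed $\lambda_ig_i^rr/\Lambda\ge0$ to $H$, so this term is at least
$-H/2$.

The reserve has therefore changed by at least
\[
\frac{\lambda_ir^3}{\Lambda}
\Big(\frac\gamma{12}-O\Big(\frac\ell\Lambda\Big)\Big).
\]
By \eqref{eq:gamma}, this is nonnegative once $\Lambda\ge C_nL$, for a constant
$C_n$ depending only on $n$. So we can take $N=O(L^{1/3})$, and the number of
rounds is $O(L^{2/3})$.

\textbf{Step 5: The case $n=2$.} Here $S=0$, and no loops are needed. Put
$\Lambda=\sum_{r=1}^Nr$, make $\|e\|\le\ell/\Lambda$ as before, and use the
speeds $v_1=v_2=r/\Lambda$ in round $r=1,\dots,N$. Then $0\le\sigma_i\le2$. Up
to round $r$, the first terms of \eqref{eq:pi} add up to at least
$\gamma\lambda_ir^2/(2\Lambda)$. By \eqref{eq:eta}, the third terms add up to
$O(\lambda_i\ell r^2/\Lambda^2)$. Again $\Lambda\ge C_2L$ suffices, and now
$N=O(L^{1/2})$.
\end{proof}

We can now state and prove the main theorem.

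\begin{thm}\label{thm:main}
Let $G$ be a strongly connected directed graph with $n\ge2$ nodes and no loops.
Fix $s_{\min}\in(0,\frac12]$ and $K\ge4n$ such that conditions (2) and (3) of
Assumption \ref{as:main} can be met. Let $T_G(L)$ be the least $T$ with the
following property: for every $m$, every problem \eqref{eq:primal} satisfying
condition (1), and every clean starting state, some run of Algorithm
\ref{alg:main} satisfying (2) and (3) has $\Gamma^T\le\Gamma^0/2$. Then
\[
T_G(L)=\begin{cases}
\Theta(L)&\text{if $G$ is not a directed cycle},\\
\Theta(L^{2/3})&\text{if $G$ is a directed cycle and }n\ge4,\\
\Theta(L^{1/2})&\text{if }n=2.
\end{cases}
\]
For the directed triangle, $T_G(L)=\Omega(L^{3/5})$ and $T_G(L)=O(L^{2/3})$.
The bound $O(L)$ is attained, for every order of communications satisfying (2)
and (3), by applying either form of operation $C$ at all nodes once every $K$
iterations.
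\end{thm}

\begin{proof}
The lower bounds are Lemmas \ref{lem:noncycle} and \ref{lem:cycle}. The bound
$O(L)$ and the last assertion follow by iterating Lemma \ref{lem:pang}.

On a directed cycle, apply Lemma \ref{lem:segment} to each segment of the path
in Lemma \ref{lem:path}. At its endpoint $c$, lower each $b_i$ to
$\phi_i(c_i)$, which is an operation $M$. The gap is then
$\Phi(c)+\frac12\|e\|^2$, where $\Phi(c)\le3\Gamma/4$ and $\|e\|^2\le2\Gamma$.
After $O(1)$ further rounds with $v=0$, the state is clean and its gap is at
most $4\Gamma/5$. Four repetitions of this construction halve the gap.
\end{proof}

\begin{rem}[Linear rates]
Let $\beta$ be the exponent in one of the three sharp cases. Repeated halving
gives runs with $\Gamma^k\le2e^{-\rho k}\Gamma^0$ for all $k$, where
$\rho=\Omega(L^{-\beta})$. Conversely, a guarantee
$\Gamma^k\le C_0e^{-\rho k}\Gamma^0$ halves the gap within
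$\lceil\ln(2C_0)/\rho\rceil$ iterations. If $C_0$ does not depend on $L$, this
forces $\rho=O(L^{-\beta})$ as $L\to\infty$.
\end{rem}

\section{Examples and limitations}

The experiments in \cite{Pan18d} use the union of the cycles
$1\to2\to3\to5\to1$ and $2\to4\to6\to2$. Node $2$ has the in-neighbors $1$ and
$6$. So Lemma \ref{lem:noncycle} applies to
\[
f_1(x)=\tfrac12(1+\sqrt L\,x)^2,\qquad f_6(x)=\tfrac12(1-\sqrt L\,x)^2,
\]
with the other functions constant. On this scalar problem, no monotone
replacement for operation $C$ can guarantee a factor better than $1-O(1/L)$ in
\cite[Theorem 3.4]{Pan18d}.

Theorem \ref{thm:main} also shows that an extra link can do harm. Adding one
edge to a directed cycle with at least four nodes raises the optimal exponent
from $2/3$ to $1$. The reason is that operation $A$ sends along every outgoing
edge, so the new edge cannot be left unused.

Our bounds concern the duality gap, which is the quantity in
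\cite[Theorem 3.4]{Pan18d}. We make no claim about the primal error alone. We
have not optimized the dependence on $G$, $s_{\min}$ and $K$, and Lemma
\ref{lem:path} makes our upper bound on cycles exponential in $n$. The runs on
cycles use both $z^*$ and the freedom to keep $b_i$ above $f_i^*(z_i)$. We do
not know whether a rule that uses only local information attains the exponent
$2/3$, and we leave open the exponent for the directed triangle.

\end{document}
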